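\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newenvironment{restate}[1]{\begin{trivlist}\item[\hskip
      \labelsep{\bf #1.}]\it}{\end{trivlist}}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\ME}{\mathit{ME}}
\newcommand{\GE}{\mathit{GE}}
\newcommand{\BE}{\mathit{BE}}
\newcommand{\CC}{\mathit{CC}}
\newcommand{\MECC}{\mathit{MECC}}
\newcommand{\GECC}{\mathit{GECC}}
\newcommand{\BEone}{\mathit{BE1}}
\newcommand{\BEtwo}{\mathit{BE2}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\ttif}[3]{\mathsf{if}\;{#1}\;\mathsf{then}\;{#2}\;\mathsf{else}\;{#3}}

\begin{document}

\title{A Simple Hardness Proof for Bounding Problems of Quantitative
  Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
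\institute{}
\maketitle

\begin{abstract}
The bounding problem of quantitative information flow takes a program
$M$ and a number $q>0$ and asks whether $M$ leaks at most $q$.
Yasuoka and Terauchi proved that it is not a $k$-safety property for
any $k$, and that it is PP-hard for loop-free boolean programs.  Their
result covers eight measures of leakage: Shannon entropy, min entropy,
guessing entropy and two belief-based measures under the uniform
distribution, and the maxima of the first three over all
distributions.  Their proof uses five arguments against $k$-safety and
four reductions.  We give a self-contained proof with one argument and
one reduction, each of which serves all eight measures.  The idea is
to use programs whose outputs have preimages of at most two sizes.
For such programs and a suitable bound, every one of the measures
amounts to comparing the two sizes.
\end{abstract}

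\section{Introduction}
\label{sec:intro}

An attacker who sees the public output of a program can rule out some
values of its secret input.  Quantitative information flow assigns a
number to what she gains in this way.  There are several proposals for
the number, based on Shannon entropy~\cite{chm07}, min
entropy~\cite{smith09}, guessing entropy~\cite{kb07,bkr09},
belief~\cite{cms05}, and channel capacity~\cite{mc08}.  In general
they disagree about which of two programs leaks more.

On some programs they have to agree.  For example, let the secret be a
cell $(x,y)$ of a table with $2t$ rows and $t$ columns, let $S$ be a
non-empty set of rows, and let
\[
M_S\;\equiv\;\ttif{x\in S}{O:=(\mathsf{column},y)}{O:=(\mathsf{row},x)}
\]
An attacker who is told a row is left with $t$ candidates for the
secret.  One who is told a column is left with $|S|$ candidates.
Compare $M_S$ with a program that always leaves $t$ candidates.  If
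$|S|\ge t$, then no run of $M_S$ reveals more than that program does.
If $|S|<t$, then every run reveals at least as much and some reveal
more.  So the outcome of the comparison does not depend on how the
runs are weighted.

For a measure $\X$, the {\em bounding problem} $B_\X$ is to decide
whether $\X(M)\le q$, where both the program $M$ and the bound $q>0$
are inputs.  We use the observation above to reprove the main result
of Yasuoka and Terauchi~\cite{yt11}.  Below, $\X$ is any of the eight
measures for which they state it: five under the uniform distribution
and three maximized over distributions (see Section~\ref{sec:bounding}).
\begin{itemize}
\item $B_\X$ is not a $k$-safety property for any $k$
  (Theorem~\ref{thm:safety}).
\item $B_\X$ is PP-hard for loop-free boolean programs and integer
  bounds, under many-one reductions (Theorem~\ref{thm:pp}).
\end{itemize}
Both statements hold already for deterministic programs without low
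security inputs.  They contrast with non-interference, which is
$2$-safety~\cite{bdr04,ta05}, and is coNP-complete for loop-free
boolean programs~\cite{yt10}.

The proof in~\cite{yt11} goes measure by measure.  Ours has no such
case division once the measures are written in terms of the number of
remaining candidates.  For the first statement we compare a one-to-one
program with a two-to-one program.  For the second we use $M_S$, with
$S$ the set of satisfying assignments of a formula.

Yasuoka and Terauchi also show that some of the problems fail to be
$k$-safety for every $k$ even when $q$ is constant.  We include these
results (Theorem~\ref{thm:const}), with a condensed form of their
argument.  We do not revisit their positive results, such as the exact
values of $k$ in the remaining constant-bound cases.

Section~\ref{sec:prelim} gives the definitions and two lemmas.
Section~\ref{sec:safety} treats $k$-safety and
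Section~\ref{sec:complex} treats PP-hardness.
Section~\ref{sec:discussion} compares the proof with the original one,
Section~\ref{sec:related} gives the sources of the ingredients, and
Section~\ref{sec:concl} concludes.  Appendix~\ref{app} contains the
complete proofs.  Apart from textbook properties of Shannon entropy,
the only result they assume is the PP-completeness of MAJSAT.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of~\cite{yt11}.  A program $M$ is deterministic
and terminating.  It maps a high security input $H\in\HH$ (the {\em
secret}) and a low security input $L\in\LL$ to an output $O=M(H,L)$.
The finite sets $\HH$ and $\LL$ vary with the program, and any finite
function may be taken as a program.  For programs without low security
inputs we drop $L$ from the notation.  The uniform distribution is
written $U$, and $\log$ means $\log_2$.

\begin{definition}[Uncertainty]
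Let $\mu$ be a joint distribution of $H$ and a random variable $Z$.
The Shannon entropy, the vulnerability, and the guessing entropy of
$H$ given $Z$ are
\begin{align*}
\mathcal{H}[\mu](H|Z)&=\textstyle\sum_z\sum_h\mu(h,z)\log\frac{1}{\mu(h|z)}\\
\mathcal{V}[\mu](H|Z)&=\textstyle\sum_z\max_h\mu(h,z)\\
\mathcal{G}[\mu](H|Z)&=\textstyle\sum_z\sum_i i\cdot\mu(h_{z,i},z)
\end{align*}
where $h_{z,1},h_{z,2},\dots$ lists $\HH$ in non-increasing order of
$\mu(h,z)$.
\end{definition}

\begin{definition}[Entropy-based QIF]
For a distribution $\mu$ on $\HH\times\LL$, the flows based on Shannon
entropy, min entropy, and guessing entropy are
\begin{align*}
\SE[\mu](M)&=\mathcal{H}[\mu](H|L)-\mathcal{H}[\mu](H|O,L)\\
\ME[\mu](M)&=\log\mathcal{V}[\mu](H|O,L)-\log\mathcal{V}[\mu](H|L)\\
\GE[\mu](M)&=\mathcal{G}[\mu](H|L)-\mathcal{G}[\mu](H|O,L)
\end{align*}
\end{definition}

The belief-based flow concerns a single run.  It is the drop in the
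relative entropy between the attacker's belief and the point mass at
the true secret.

\begin{definition}[Belief-based QIF]
Let $\mu$ be an everywhere positive distribution on $\HH$, let
$(h,\ell)$ be an input, and let $\mu'$ be $\mu$ conditioned on the set
$\{h'\mid M(h',\ell)=M(h,\ell)\}$.  Then
\[
\BE[\langle\mu,h,\ell\rangle](M)=\log\frac{1}{\mu(h)}-\log\frac{1}{\mu'(h)}
\]
\end{definition}

\subsection{Bounding Problem}
\label{sec:bounding}

Fix an arbitrary input $(h^*,\ell^*)$.  By a {\em measure} we mean one
of $\SE[U]$, $\ME[U]$, $\GE[U]$, or one of the following five
functions of $M$.
\[
\begin{array}{c}
\CC=\max_\mu\SE[\mu]\qquad
\MECC=\max_\mu\ME[\mu]\qquad
\GECC=\max_\mu\GE[\mu]\\[4pt]
\BEone=\BE[\langle U,h^*,\ell^*\rangle]\qquad
\BEtwo=\max_{h,\ell}\BE[\langle U,h,\ell\rangle]
\end{array}
\]
Here $\BEone$ applies to the programs whose domain contains the fixed
input.  The bounding problem of a measure $\X$ is
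\[
B_\X=\{(M,q)\mid q>0\text{ and }\X(M)\le q\}
\]
The problem called $B_{\mathit{SECC}}$ in~\cite{yt11} is the same as
$B_\CC$.

\subsection{Class Sizes}

Let $M$ have no low security input, and let $N=|\HH|$.  The {\em
class} of a secret $h$ is $\{h'\mid M(h')=M(h)\}$, and $c(h)$ denotes
its size.  We write $\E$ for the average over a uniformly chosen $h$.
The first lemma collects known formulas (see
Section~\ref{sec:related}).  We write them as averages over secrets,
so that each is visibly decreasing in $c$.

\begin{lemma}
\label{lem:formulas}
For a program $M$ without low security inputs,
\begin{align*}
\BE[\langle U,h\rangle](M)&=\log(N/c(h))\\
\SE[U](M)&=\E[\log(N/c)]\\
\CC(M)=\MECC(M)=\ME[U](M)&=\log\E[N/c]\\
\GECC(M)=\GE[U](M)&=(N-\E[c])/2
\end{align*}
\end{lemma}

If all classes have the same size $t$, then $\X(M)$ is therefore equal
to
\[
q_\X(N,t)=
\begin{cases}
(N-t)/2&\text{if $\X$ is $\GE[U]$ or $\GECC$}\\
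\log(N/t)&\text{otherwise}
\end{cases}
\]
The second lemma is the observation from Section~\ref{sec:intro}.  It
is the only fact about the measures that Theorems~\ref{thm:safety}
and~\ref{thm:pp} use.

\begin{lemma}
\label{lem:two}
Let $M$ be a program without low security inputs, on $N$ secrets
including $h^*$.  Suppose that $c(h^*)=s$ and that every class has
size $s$ or $t$, where $t\ge1$.  Then, for every measure $\X$, we have
$\X(M)\le q_\X(N,t)$ iff $s\ge t$.
\end{lemma}
The lemma does not require a class of size $t$ to exist.

\section{K-Safety Property}
\label{sec:safety}

A property is $k$-safety if each violation is witnessed by at most $k$
runs~\cite{ta05,cs08}.  Such a property can be checked by running a
safety verifier on $k$ copies of the program.  Let $\sem{M}$ be the
set of traces of $M$, that is, its input/output pairs.  We use the
formulation of~\cite{yt11}.

\begin{definition}[$k$-safety property]
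A set $P$ of pairs $(M,q)$ with $q>0$ is $k$-safety if, for each such
pair $(M,q)\notin P$, there is $T\subseteq\sem{M}$ with $|T|\le k$
such that $(M',q)\notin P$ for all programs $M'$ with
$T\subseteq\sem{M'}$.
\end{definition}

\begin{theorem}
\label{thm:safety}
For every measure $\X$ and every $k>0$, $B_\X$ is not $k$-safety, even
for programs without low security inputs.
\end{theorem}
The reason is that $k$ traces cannot distinguish a one-to-one program
on $2k$ secrets from a two-to-one program, whereas every measure can.

\subsection{K-Safety Under a Constant Bound}

The bound used for Theorem~\ref{thm:safety} grows with $k$.  In the
following cases it can be held constant.

\begin{theorem}
\label{thm:const}
Fix $q>0$.  With this bound, none of the following is $k$-safety for
any $k>0$.
\begin{itemize}
\item[(1)] $B_{\SE[U]}$ and $B_\BEone$, even without low security inputs.
\item[(2)] $B_\BEtwo$ if $q\ge1$, even without low security inputs.
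\item[(3)] $B_{\ME[U]}$ and $B_{\GE[U]}$, if low security inputs are allowed.
\end{itemize}
\end{theorem}
As in~\cite{yt11}, we take a program that exceeds the bound and dilute
its flow by adding inputs.

\section{Complexities for Loop-free Boolean Programs}
\label{sec:complex}

Loop-free boolean programs are generated by the grammar
\[
M::=x:=\psi\mid M_0;M_1\mid\ttif{\psi}{M_0}{M_1}
\]
where $x$ is a boolean variable and $\psi$ is a propositional formula.
The secret is the initial valuation of the high security variables,
and the output is the final valuation of the low security variables.
A low security variable that is always overwritten and never read is
not counted as an input.  In this setting $h^*$ is a fixed valuation
of all high security variables, restricted to those of the program at
hand.

\begin{theorem}
\label{thm:pp}
For every measure $\X$, $B_\X$ is PP-hard under polynomial-time
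many-one reductions.  This holds for loop-free boolean programs
without low security inputs, with $q$ a positive integer written in
binary.
\end{theorem}

Write $\#\phi$ for the number of satisfying assignments of $\phi$.  We
reduce from MAJSAT, the set of formulas $\phi(x_1,\dots,x_n)$ with
$\#\phi>2^{n-1}$, which is PP-complete under polynomial-time many-one
reductions~\cite{gill77,simon75}.  We pad $\phi$ to a formula $\psi$
so that the question becomes whether $\#\psi\ge2^n$.  Then we take the
program $M_S$ of Section~\ref{sec:intro}, with $t=2^n$ and with $S$
the set defined by $\psi$.  The program is the same for all the
measures.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

The PP-hardness proof in~\cite{yt11} builds four programs, one each
for $\SE$, $\ME$, $\GE$, and $\BE$.  For each of them it computes the
flow as a function of $\#\phi$, proves that this function is monotone,
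and evaluates it at the majority threshold.  The programs for $\SE$
and $\BE$ have four cases each, arranged so that the threshold value
is rational.

Our program is a single conditional, and its flow is never computed as
a function of $\#\phi$.  Monotonicity is replaced by a pointwise
comparison of $c$ with a constant.  The bound is an integer because,
at the threshold, all classes have the same size $2^n$.  Likewise,
Theorem~\ref{thm:safety} is obtained in~\cite{yt11} from separate
arguments for $\SE$, $\CC$, $\GE$, $\BEone$, and $\BEtwo$, and here
from one.  Finally, both proofs need the inequality
$\GE[\mu]\le\GE[U]$ in order to cover $\GECC$.  In~\cite{yt11} it is
derived from a normal form and three lemmas.  Here it comes from
bounding a minimum by a weighted mean.

\subsection{A Constant Bound for Belief}

The reduction for $\BEone$ and $\BEtwo$ in~\cite{yt11} has the extra
feature that its bound is the constant $2$, whereas ours is $n+1$.
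Their argument takes two lines in our notation.  Let $\psi$ be the
formula in the proof of Theorem~\ref{thm:pp}, and let $z$ be a literal
on a fresh high security variable that is true under $h^*$.  The
program $O:=\psi\wedge z$ has $2^{n+2}$ secrets, and the class of
$h^*$ is a smallest class, of size $\#\psi$.  So both measures equal
$\log(2^{n+2}/\#\psi)$, which is at most $2$ iff $\#\psi\ge2^n$.

\section{Related Work}
\label{sec:related}

The three theorems are due to Yasuoka and Terauchi~\cite{yt11}, who
had earlier proved hardness results for comparing the flows of two
programs~\cite{yt10}.  Their later classification of bounding problems
as hyperproperties~\cite{yt12} cites the PP-hardness of these problems
without giving a new proof.  From~\cite{yt11} we take the choice of
MAJSAT, the padding by $2^{n-1}-1$ assignments, and the dilution
arguments for Theorem~\ref{thm:const}.

Computing leakage from class sizes is standard; see Backes et
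al.~\cite{bkr09}.  In Lemma~\ref{lem:formulas}, the third line is
found in Malacaria and Chen~\cite{mc08}, Smith~\cite{smith09}, and
Braun et al.~\cite{bcp09}, and the first and fourth lines are found
in~\cite{yt11}.  Our proof of the fourth line writes $\GE[\mu]$ as the
weight of a cut.  Burin and Shayevitz~\cite[Theorem~2]{bs17} give such
a formula for a binary, possibly noisy, observation.  We have not seen
elsewhere the row-or-column reduction, the use of Lemma~\ref{lem:two}
to treat all the measures together, or the weights with which we bound
the cut.

Other work on the complexity of quantitative information flow includes
that of \v{C}ern\'y et al.~\cite{cch11} on interactive programs,
Chadha and Ummels~\cite{cu12} on recursive programs, and Chadha et
al.~\cite{ckv14} on probabilistic programs with loops.  Chu et
al.~\cite{chs19} show that computing the leakage of a single run is
\#P-hard for loop-free programs.

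\section{Conclusion}
\label{sec:concl}

We have reproved that the bounding problems of eight measures, with
the bound as an input, are not $k$-safety and are PP-hard for
loop-free boolean programs.  The analytic differences among the
measures play no part in either result.  It is enough that each
measure detects whether the attacker is sometimes left with fewer than
$t$ candidates, in a program that otherwise leaves exactly $t$.

\begin{thebibliography}{99}

\bibitem{bkr09} M.~Backes, B.~K\"opf, and A.~Rybalchenko.  Automatic
discovery and quantification of information leaks.  In {\em IEEE
Symposium on Security and Privacy}, 2009.

\bibitem{bdr04} G.~Barthe, P.~R. D'Argenio, and T.~Rezk.  Secure
information flow by self-composition.  In {\em CSFW}, 2004.

\bibitem{bcp09} C.~Braun, K.~Chatzikokolakis, and C.~Palamidessi.
Quantitative notions of leakage for one-try attacks.  In {\em MFPS},
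2009.

\bibitem{bs17} A.~Burin and O.~Shayevitz.  Reducing guesswork via an
unreliable oracle.  arXiv:1703.01672, 2017.

\bibitem{cch11} P.~\v{C}ern\'y, K.~Chatterjee, and T.~A. Henzinger.
The complexity of quantitative information flow problems.  In {\em
CSF}, 2011.

\bibitem{ckv14} R.~Chadha, D.~Kini, and M.~Viswanathan.  Quantitative
information flow in Boolean programs.  In {\em POST}, 2014.

\bibitem{cu12} R.~Chadha and M.~Ummels.  The complexity of
quantitative information flow in recursive programs.  In {\em FSTTCS},
2012.

\bibitem{chs19} B.~T. Chu, K.~Hashimoto, and H.~Seki.  Quantifying
dynamic leakage: Complexity analysis and model counting-based
calculation.  arXiv:1903.03802, 2019.

\bibitem{chm07} D.~Clark, S.~Hunt, and P.~Malacaria.  A static
analysis for quantifying information flow in a simple imperative
language.  {\em Journal of Computer Security}, 15(3), 2007.

\bibitem{cms05} M.~R. Clarkson, A.~C. Myers, and F.~B. Schneider.
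Belief in information flow.  In {\em CSFW}, 2005.

\bibitem{cs08} M.~R. Clarkson and F.~B. Schneider.  Hyperproperties.
In {\em CSF}, 2008.

\bibitem{gill77} J.~Gill.  Computational complexity of probabilistic
Turing machines.  {\em SIAM Journal on Computing}, 6(4), 1977.

\bibitem{kb07} B.~K\"opf and D.~Basin.  An information-theoretic model
for adaptive side-channel attacks.  In {\em CCS}, 2007.

\bibitem{mc08} P.~Malacaria and H.~Chen.  Lagrange multipliers and
maximum information leakage in different observational models.  In
{\em PLAS}, 2008.

\bibitem{simon75} J.~Simon.  {\em On Some Central Problems in
Computational Complexity}.  PhD thesis, Cornell University, 1975.

\bibitem{smith09} G.~Smith.  On the foundations of quantitative
information flow.  In {\em FOSSACS}, 2009.

\bibitem{ta05} T.~Terauchi and A.~Aiken.  Secure information flow as a
safety problem.  In {\em SAS}, 2005.

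\bibitem{yt10} H.~Yasuoka and T.~Terauchi.  Quantitative information
flow -- verification hardness and possibilities.  In {\em CSF}, 2010.
arXiv:1004.0062.

\bibitem{yt11} H.~Yasuoka and T.~Terauchi.  On bounding problems of
quantitative information flow.  {\em Journal of Computer Security},
19(6), 2011.  arXiv:1112.4237.  Preliminary version in {\em ESORICS},
2010.

\bibitem{yt12} H.~Yasuoka and T.~Terauchi.  Quantitative information
flow as safety and liveness hyperproperties.  arXiv:1207.0871, 2012.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app}

\begin{restate}{Lemma~\ref{lem:formulas}}
For a program $M$ without low security inputs,
\begin{align*}
\BE[\langle U,h\rangle](M)&=\log(N/c(h))\\
\SE[U](M)&=\E[\log(N/c)]\\
\CC(M)=\MECC(M)=\ME[U](M)&=\log\E[N/c]\\
\GECC(M)=\GE[U](M)&=(N-\E[c])/2
\end{align*}
\end{restate}
\begin{proof}
The uniform distribution on $j$ points has Shannon entropy $\log j$,
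vulnerability $1/j$, and guessing entropy $(j+1)/2$.  Under $U$, the
secret is uniform on $N$ points before the output $M(h)$ is seen, and
on $c(h)$ points afterwards.  This gives the formulas for $\BE$,
$\SE[U]$, $\ME[U]$, and $\GE[U]$.

For $\CC$ and $\MECC$, note that $\E[N/c]=\sum_h1/c(h)$ is the number
$m$ of classes.  As $O$ is a function of $H$, we have
$\SE[\mu](M)=\mathcal{H}[\mu](O)\le\log m$, with equality when $\mu$
gives every class the same mass.  Also, $\mathcal{V}[\mu](H|O)$ is a
sum of $m$ terms, each at most $\mathcal{V}[\mu](H)$.  Hence
$\ME[\mu](M)\le\log m=\ME[U](M)$.

The rest of the proof is needed only for $\GECC$.  If
$p_1\ge p_2\ge\cdots$, then
$\sum_i ip_i=\sum_ip_i+\sum_{j<i}\min(p_j,p_i)$.  Apply this to the
values of $\mu$ on $\HH$ and on each class, and subtract.  The pairs
inside a class cancel, leaving a sum over unordered pairs:
\[
\GE[\mu](M)=\sum_{\{h,h'\}:\,M(h)\ne M(h')}\min(\mu(h),\mu(h'))
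\]
Let $w(h,h')=\frac12+\frac{c(h)-c(h')}{2N}$.  The numbers $w(h,h')$
and $w(h',h)$ are non-negative and add up to $1$, so each minimum is
at most $w(h,h')\mu(h)+w(h',h)\mu(h')$.  In the resulting upper bound,
the coefficient of $\mu(h)$ is
\[
\sum_{h':\,M(h')\ne M(h)}w(h,h')
=\frac{N-c(h)}{2}+\frac{c(h)-\E[c]}{2}=\frac{N-\E[c]}{2}
\]
Here we summed $c(h)-c(h')$ over all $h'$, which is allowed because it
vanishes on the class of $h$.  Since $\sum_h\mu(h)=1$, we get
$\GE[\mu](M)\le\GE[U](M)$.  \qed
\end{proof}

\begin{restate}{Lemma~\ref{lem:two}}
Let $M$ be a program without low security inputs, on $N$ secrets
including $h^*$.  Suppose that $c(h^*)=s$ and that every class has
size $s$ or $t$, where $t\ge1$.  Then, for every measure $\X$, we have
$\X(M)\le q_\X(N,t)$ iff $s\ge t$.
\end{restate}
\begin{proof}
Each right-hand side in Lemma~\ref{lem:formulas} is non-increasing in
every value of $c$, and becomes $q_\X(N,t)$ when $c$ is replaced by
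the constant $t$.  If $s\ge t$, then $c\ge t$ everywhere, so
$\X(M)\le q_\X(N,t)$.  If $s<t$, then $c\le t$ everywhere and
$c(h^*)<t$.  So the three expressions involving $\E$ strictly exceed
their values at $t$, and
$\BEtwo(M)\ge\BEone(M)=\log(N/s)>\log(N/t)$.  \qed
\end{proof}

\begin{restate}{Theorem~\ref{thm:safety}}
For every measure $\X$ and every $k>0$, $B_\X$ is not $k$-safety, even
for programs without low security inputs.
\end{restate}
\begin{proof}
A $1$-safety property is also $2$-safety, so we may assume $k\ge2$.
Then $q=q_\X(2k,2)$ is positive.  Let $M$ be the identity on $2k$
secrets including $h^*$.  By Lemma~\ref{lem:two} with $s=1$ and $t=2$,
we have $\X(M)>q$.

Let $T\subseteq\sem{M}$ with $|T|\le k$, and choose a set $A$ of
exactly $k$ secrets that contains the inputs of $T$.  Let $M'$ be the
identity on $A$ and map the other $k$ secrets bijectively onto $A$.
Then $T\subseteq\sem{M'}$, and $\X(M')\le q$ by Lemma~\ref{lem:two}
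with $s=t=2$.  \qed
\end{proof}

\begin{restate}{Theorem~\ref{thm:const}}
Fix $q>0$.  With this bound, none of the following is $k$-safety for
any $k>0$.
\begin{itemize}
\item[(1)] $B_{\SE[U]}$ and $B_\BEone$, even without low security inputs.
\item[(2)] $B_\BEtwo$ if $q\ge1$, even without low security inputs.
\item[(3)] $B_{\ME[U]}$ and $B_{\GE[U]}$, if low security inputs are allowed.
\end{itemize}
\end{restate}
\begin{proof}
It suffices to find programs with $\sem{M}\subseteq\sem{M'}$ and
$\X(M)>q\ge\X(M')$.  Take $N>\max(2^q,2q+1)$ secrets including $h^*$.
In (1) and (3), $M$ is the identity on these secrets.  Its flow is
$\log N$ or $(N-1)/2$, and so exceeds $q$.
\begin{itemize}
\item[(1)] Add $r$ new secrets to the class of $h^*$.  By
  Lemma~\ref{lem:formulas}, both flows of the resulting program $M'$
  are at most $\log\frac{N+r}{r+1}+\frac{N}{N+r}\log(N+r)$, which
  tends to $0$ as $r$ grows.
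\item[(2)] Let $M$ test whether the secret is $h^*$, so that
  $\BEtwo(M)=\log N>q$.  Add $N-2$ new secrets to the class of $h^*$.
  The two classes now have equal size, so $\BEtwo(M')=1\le q$.
\item[(3)] Regard $M$ as having a single low security input value, and
  add $r$ new such values on which the output is constant.  The
  attacker learns the secret with probability $1/(r+1)$ and otherwise
  learns nothing.  Hence $\ME[U](M')=\log\frac{N+r}{r+1}$ and
  $\GE[U](M')=\frac{N-1}{2(r+1)}$.  Both tend to $0$.  \qed
\end{itemize}
\end{proof}

\begin{restate}{Theorem~\ref{thm:pp}}
For every measure $\X$, $B_\X$ is PP-hard under polynomial-time
many-one reductions.  This holds for loop-free boolean programs
without low security inputs, with $q$ a positive integer written in
binary.
\end{restate}
\begin{proof}
Let $\phi(x_1,\dots,x_n)$ be an instance of MAJSAT.  Adding unused
variables does not change the answer, so assume $n\ge2$.  Let
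$x=(x_0,\dots,x_n)$ and
\[
\psi(x)=(x_0\wedge\phi)\vee
\bigl(\neg x_0\wedge x_1\wedge(x_2\vee\dots\vee x_n)\bigr)
\]
Then $\#\psi=\#\phi+2^{n-1}-1$, so $\phi\in\mathrm{MAJSAT}$ iff
$\#\psi\ge2^n$.  The formula $\psi$ holds whenever
$(x_0,x_1,x_2)=(\false,\true,\true)$.  After negating some of these
three variables throughout $\psi$, which preserves $\#\psi$, we may
therefore assume that $h^*$ satisfies $\psi$.

Let $x$ and $y=(y_1,\dots,y_n)$ be the high security variables, let
$O$ be a tuple of $n+2$ low security variables, and let
\[
M\;\equiv\;\ttif{\psi(x)}{O:=(\true,\true,y)}{O:=(\false,x)}
\]
where a tuple assignment abbreviates $n+2$ single assignments.  The
first output bit identifies the branch.  If $\psi(x)$ fails, the class
of $(x,y)$ consists of all $(x,y')$ and has size $2^n$.  If $\psi(x)$
holds, as it does for $h^*$, the class consists of all $(x',y)$ with
$\psi(x')$ and has size $\#\psi$.  Lemma~\ref{lem:two} with
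$N=2^{2n+1}$, $s=\#\psi$, and $t=2^n$ gives
\[
\X(M)\le q_\X(2^{2n+1},2^n)
\quad\text{iff}\quad\#\psi\ge2^n
\quad\text{iff}\quad\phi\in\mathrm{MAJSAT}
\]
The bound is $4^n-2^{n-1}$ for $\GE[U]$ and $\GECC$, and $n+1$ for the
other measures.  Both it and $M$ can be written down in time
polynomial in the size of $\phi$.  \qed
\end{proof}

\end{document}
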